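# Projected Error Bounds for SYMMLQ and CG Without a Lower Bound on the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss–Radau error bounds for SYMMLQ and CG depend on a parameter $\mu>0$ that must underestimate the smallest nonzero eigenvalue of $A$. We ask what they bound when $\mu$ is too large. In exact arithmetic, they still bound the part of the error belonging to eigenvalues $\ge\mu$, provided the smallest Ritz value is at least $c\mu$. This condition can be checked in constant time per iteration. The best constants are $c=1.0788\ldots$ and $c=\sqrt2$ for the Euclidean-norm SYMMLQ and CG bounds of Estrin, Orban, and Saunders (2019), over all symmetric $A$ and all $b$. For the energy-norm bound of Golub and Meurant (1997), over positive semidefinite $A$, the best constant is $c=2$. If the smallest Ritz value merely exceeds $\mu$, the SYMMLQ bound on this part of the error holds up to a sharp factor 2. We also obtain parameter-free bounds on the part of the CG error above the smallest Ritz value, when that value is positive.

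**Key words.** symmetric linear equations, Lanczos process, CG, SYMMLQ, Gauss–Radau quadrature, error bounds

**AMS subject classifications.** 65F10, 65F50

## 1. Introduction

We consider CG (Hestenes and Stiefel, 1952) and SYMMLQ (Paige and Saunders, 1975) for $Ax=b$, where $A\in\mathbb R^{n\times n}$ is symmetric and the starting vector is zero. Their iterates $x_k^C$ and $x_k^L$ approximate $x_\star=A^\dagger b$ from the Krylov subspace $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$.

Estrin, Orban, and Saunders (2019) compute numbers $\epsilon_k^L$ and $\epsilon_k^C$ that bound the Euclidean errors of these iterates. Their proof needs $A$ to be positive semidefinite, the system to be consistent, and the parameter $\mu$ (their $\lambda_{\rm est}$) to lie below every nonzero eigenvalue. The energy-norm bound $\epsilon_k^A$ of Golub and Meurant (1997) also needs such a $\mu$. The iteration cannot confirm these hypotheses. A small eigenvalue may stay hidden for many steps while the error along its eigenvector is arbitrarily large.

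Suppose that we stop because the bound is small, and that $\mu$ was wrong. Has anything been proved about the iterate? One would hope that the bound has only missed the overlooked eigenvectors, so that
$$\|\Pi_\mu(x_\star-x_k)\|\le\epsilon_k, \tag{1}$$
where $\Pi_\mu$ is the spectral projector of $A$ for $[\mu,\infty)$.

Inequality (1) can fail, even when every Ritz value exceeds $\mu$. We show that it holds once the Ritz values exceed $\mu$ by a fixed factor, and we find the best factor for each of the three bounds. For SYMMLQ, a margin of eight percent suffices. The two Euclidean-norm results assume nothing about $A$ except symmetry. The energy-norm result assumes that $A$ is positive semidefinite.

Section 2 places the relevant iterates on one line. Section 3 reviews earlier work and proves the bounds, and section 4 gives the run-time test. Section 5 treats Ritz values of both signs. Section 6 shows how long the test keeps passing and applies this to inconsistent systems. Section 7 proves that the constants are sharp. Exact arithmetic is assumed throughout.

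**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$ when $A$ is positive semidefinite, and SPD for symmetric positive definite. The spectral projector for $|\lambda|\ge\mu$ is $\Pi_\mu^\pm$. For a polynomial $p$,
$$\mathcal L(p):=b^Tp(A)b=\sum_i p(\lambda_i)\phi_i^2,$$
where $\lambda_i$ are the eigenvalues of $A$ and $\phi_i$ are the coordinates of $b$ in an orthonormal eigenbasis.

## 2. Overview of the iterates and bounds

Let $\ell$ be the largest dimension of the spaces $\mathcal K_k$. For $k\le\ell$, the Lanczos process gives an orthonormal basis $V_k$ of $\mathcal K_k$ with $b=\beta_1V_ke_1$. The matrix $T_k=V_k^TAV_k$ is tridiagonal, with diagonal entries $\alpha_j$ and off-diagonal entries $\beta_2,\dots,\beta_k>0$. Its first $k-1$ columns form $\underline T_{k-1}$, and $AV_{k-1}=V_k\underline T_{k-1}$.

The SYMMLQ iterate $x_k^L$ is the shortest $x\in\mathcal K_k$ with $b-Ax\perp\mathcal K_{k-1}$. If $T_k$ is nonsingular, $x_k^C=\beta_1V_kT_k^{-1}e_1$. We put
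$$\vartheta_k=\lambda_{\min}(T_k),\qquad \tau_k=\operatorname{tr}T_k^{-1},\qquad \rho_k=\min_{x\in\mathcal K_k}\|b-Ax\|,\qquad\rho_0=\|b\|.$$
Thus $\vartheta_k$ is the smallest Ritz value and $\rho_k$ is the MINRES residual norm.

For $0<\mu<\vartheta_{k-1}$, let $\widetilde T_k$ be $T_k$ with its last diagonal entry changed so that $\lambda_{\min}(\widetilde T_k)=\mu$, and let $\widetilde x_k=\beta_1V_k\widetilde T_k^{-1}e_1$. The three Gauss–Radau bounds are given by
$$(\epsilon_k^L)^2=\|\widetilde x_k\|^2-\|x_k^L\|^2,\qquad(\epsilon_k^C)^2=\|\widetilde x_k\|^2-\|x_k^C\|^2,\qquad(\epsilon_{k-1}^A)^2=b^T(\widetilde x_k-x_{k-1}^C). \tag{2}$$
The first two are equations (12) and (20) of Estrin, Orban, and Saunders (2019).

**2.1. A line of iterates.** Fix $2\le k\le\ell$. Let $r=m(A)b\ne0$ be the MINRES residual at step $k-1$, where $\deg m\le k-1$ and $m(0)=1$. Because $r\perp A\mathcal K_{k-1}$,
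$$\mathcal L(mq)=\rho_{k-1}^2\,q(0)\qquad\text{whenever }\deg q\le k-1. \tag{3}$$
The unit vector $u=V_k^Tr/\rho_{k-1}$ spans the null space of $\underline T_{k-1}^T$.

Call a symmetric $k\times k$ matrix $S$ *admissible* if $S\underline T_{k-1}=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, and define
$$x(S)=\beta_1V_kSe_1,\qquad p_S(\lambda)=\det(I-\lambda S)=1-\lambda\pi_S(\lambda).$$
When they exist, $T_k^{-1}$, $\widetilde T_k^{-1}$, and $T_{k-1}^{-1}\oplus0$ are admissible. They give $x_k^C$, $\widetilde x_k$, and $x_{k-1}^C$, respectively.

**Lemma 1.** *The admissible matrices form a line $\{S+\gamma uu^T:\gamma\in\mathbb R\}$, and each of them satisfies:*

1. *$x(S)=\pi_S(A)b$ and $p_S(A)b\perp\mathcal K_{k-1}$;*
2. *$x(S)=x_k^L+(\operatorname{tr}S)\,r$, where $x_k^L\perp r$;*
3. *$p_{S+\gamma uu^T}(\lambda)=p_S(\lambda)-\gamma\lambda m(\lambda)$.*

*Proof.* The difference of two admissible matrices is symmetric and annihilates $u^\perp$, so it is a multiple of $uu^T$. Conversely, adding such a multiple preserves admissibility.

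Let $T$ be any nonsingular matrix obtained from $T_k$ by changing the last diagonal entry. Then $S=T^{-1}$ is admissible, and $\pi_S(T)=S$ by the Cayley–Hamilton theorem. Since $\deg\pi_S\le k-1$, we have $\beta_1V_k\pi_S(T)e_1=\pi_S(A)b$. Hence $x(S)=\pi_S(A)b$ at infinitely many points of the line. Both sides are affine in $\gamma$, so they agree everywhere. The orthogonality in part 1 follows from $\underline T_{k-1}^TSe_1=e_1$.

The points of $\mathcal K_k$ with residual orthogonal to $\mathcal K_{k-1}$ form a line with direction $r$, and its shortest point $x_k^L$ is orthogonal to $r$. By (3), $r^Tx(S)=\rho_{k-1}^2\pi_S(0)=\rho_{k-1}^2\operatorname{tr}S$, which proves part 2. Part 3 follows because a polynomial $\pi$ of degree less than $k$ is determined by $\pi(A)b$. ∎

By part 2 and (2),
$$\epsilon_k^L=\rho_{k-1}\operatorname{tr}\widetilde T_k^{-1},\qquad(\epsilon_k^C)^2=\rho_{k-1}^2\big[(\operatorname{tr}\widetilde T_k^{-1})^2-\tau_k^2\big]. \tag{4}$$

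Now let $S$ be admissible with spectrum in $[\sigma_-,\sigma_+]$. For $t$ outside this interval, define
$$f(t)=\frac1{u^T(tI-S)^{-1}u}=\Big(\sum_i\frac{w_i}{t-\sigma_i}\Big)^{-1}, \tag{5}$$
where $\sigma_i$ are the eigenvalues of $S$ and the weights $w_i\ge0$ sum to 1. We have
$$\det(tI-S-\gamma uu^T)=\det(tI-S)\,\big(1-\gamma/f(t)\big).$$
Thus $t$ is an eigenvalue of $S+\gamma uu^T$ exactly when $\gamma=f(t)$. In particular,
$$\widetilde T_k^{-1}=S+f(1/\mu)\,uu^T\qquad\text{if }1/\mu>\sigma_+. \tag{6}$$
Comparing the determinant formula with part 3 of Lemma 1 also gives
$$p_S(\lambda)=\lambda\,m(\lambda)\,f(1/\lambda)\qquad\text{if }1/\lambda\notin[\sigma_-,\sigma_+]. \tag{7}$$

## 3. Upper bounds on the projected error

**3.1. Existing bounds.** Error bounds from moments go back to Dahlquist, Eisenstat, and Golub (1972). Besides (2), there are Euclidean-norm bounds by Frommer, Kahl, Lippert, and Rittich (2013) and by Hallman (2020). Hallman encloses $x_\star$ in an ellipsoid and obtains bounds that are optimal given a valid $\mu$. The geometry of section 2.1 is close to his. Sleijpen, van der Vorst, and Modersitzki (2000) had earlier related SYMMLQ to the MINRES residual.

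Meurant and Tichý (2019) prove, in different notation, that $\|x_\star-x_k^C\|_A^2\le\rho_k^2/\mu$ for $0<\mu\le\lambda_{\min}(A)$. They experiment with larger $\mu$ and propose, as a heuristic, replacing $\mu$ by an approximation to $\vartheta_k$. Meurant and Tichý (2023) analyze how $\epsilon_k^A$ depends on a valid $\mu$. The upper bounds in these papers are all proved under a lower bound on the spectrum, and we know of no earlier guarantee for (2) without one.

The elementary inequality $\|\Pi_\mu(x_\star-x)\|\le\|b-Ax\|/\mu$ needs no hypothesis, but it says nothing about (2). The inequalities of Chebyshev, Markov, Stieltjes, and Posse do allow a quadrature node inside the spectrum (Freud, 1971, section I.5), and we borrow their method of one-sided polynomial approximation. They apply to integrands such as $\lambda^{-2}$, and hence to $\|\Pi_\mu x_\star\|$. They do not give (1), because the identity $\|x_\star-x_k^L\|^2=\|x_\star\|^2-\|x_k^L\|^2$ is lost under projection.

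**3.2. A polynomial majorant.** We seek a polynomial that majorizes the squared error on part of the real line and is nonnegative on the rest. Nonnegativity will come from the following inequality.

**Lemma 2.** *Let $f$ have the form (5), let $\sigma_-<\sigma_+<\nu$, and put $\gamma=f(\nu)$. Then $\nu-\sigma_+\le\gamma\le\nu-\sigma_-$. Suppose that*
$$\eta\ge\max\Big\{\gamma,\ \ \sigma_+-\sigma_-,\ \ \frac{\gamma\,(2\nu-\sigma_--\sigma_+-\gamma)^2}{2(\nu-\sigma_-)(\nu-\sigma_+)}\Big\}. \tag{8}$$
*Then $J=[\nu-2\eta,\nu]$ contains $[\sigma_-,\nu]$, and for every $t\notin J$,*
$$2(t-\nu)D(D-1)\le\eta,\qquad\text{where }D=\frac{f(t)-\gamma}{t-\nu}. \tag{9}$$
*If $\gamma\ge\sigma_+-\sigma_-$, then (8) holds for every $\eta\ge\gamma$.*

*Proof.* After an affine change of variable, we may take $[\sigma_-,\sigma_+]=[0,1]$. For $t\notin[0,1]$, $f(t)$ is a harmonic mean of numbers of one sign in $[t-1,t]$, so
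$$t-1\le f(t)\le t.$$
This gives the bounds on $\gamma$. Under (8), it also gives $\nu-2\eta\le\nu-\gamma-1\le0$, so $J\supseteq[0,\nu]$.

Let $t\notin J$ and $y=t-\nu$. Then $y>0$ or $y<-2$. For $h\in[0,1]$, consider the two-point function
$$f_h(t)=\Big(\frac ht+\frac{1-h}{t-1}\Big)^{-1}=\frac{t(t-1)}{t-h}=t+h-1-\frac{h(1-h)}{t-h}.$$
As $h$ runs from 0 to 1, $f_h(\nu)$ runs from $\nu-1$ to $\nu$. Choose $h$ so that $f_h(\nu)=\gamma$.

For $\sigma\in[0,1]$, put $X=1/(\nu-\sigma)$. Then $1/(t-\sigma)=\psi(X):=X/(1+yX)$. The quantity $1+yX=(t-\sigma)/(\nu-\sigma)$ has the sign of $y$, so $\psi''=-2y/(1+yX)^3<0$.

The mean of $X$ is $1/\gamma$ under both the weights $w_i$ and the two-point weights. A concave function lies above its chord and satisfies Jensen's inequality, so
$$\frac1{f_h(t)}\le\frac1{f(t)}\le\psi(1/\gamma)=\frac1{\gamma+y}.$$
These three numbers have the same sign. Setting $\Delta=f(t)-\gamma-y$ and $\Delta_h=f_h(t)-\gamma-y$, we obtain
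$$0\le\Delta\le\Delta_h\le\nu-\gamma\le1.$$
Now $yD(D-1)=\Delta+\Delta^2/y$, and this increases with $\Delta\in[0,1]$ when $y>0$ or $y<-2$. Hence $yD(D-1)\le\Delta_hD_h$, where $D_h=1+\Delta_h/y$.

Put $d=\nu-h>0$ and $g=h(1-h)/d$. The formulas for $f_h$ give
$$d=\frac{\nu(\nu-1)}\gamma,\qquad d+g=2\nu-1-\gamma,\qquad\Delta_h=\frac{gy}{y+d},\qquad D_h=1+\frac g{y+d}.$$
Thus $\Delta_h+dD_h=d+g$, and therefore
$$2\Delta_hD_h\le\frac{(d+g)^2}{2d}=\frac{\gamma(2\nu-1-\gamma)^2}{2\nu(\nu-1)}, \tag{10}$$
with equality when $\Delta_h=dD_h$. Together with (8), this proves (9).

Finally, if $\gamma\ge1$, the positive number $2\nu-1-\gamma$ is at most $2(\nu-1)$ and at most $\nu$. The right side of (10) is then at most $\gamma$. ∎

**Proposition 3.** *Let $A$ be symmetric, let $S$ be admissible with spectrum in $[\sigma_-,\sigma_+]$, and let $\nu,\gamma,\eta,J$ be as in Lemma 2, with (8) satisfied. Let $\Pi$ be the spectral projector for the nonzero eigenvalues of $A$ with $1/\lambda\in J$. Then $x=x(S)-(\eta-\gamma)r$ satisfies*
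$$\|\Pi(x_\star-x)\|\le\eta\,\rho_{k-1}.$$

*Proof.* The matrix $\widetilde S=S+\gamma uu^T$ has the eigenvalue $\nu$. Hence $\widetilde p:=p_{\widetilde S}=(1-\nu\lambda)q$, with $\deg q\le k-1$ and $q(0)=1$. By Lemma 1, the residual polynomial of $x$ is $p=\widetilde p+\eta\lambda m$. Define
$$H=\eta^2m^2+2\eta\,\widetilde p\;\frac{m-q}{\lambda}.$$
The last factor is a polynomial of degree at most $k-2$, and $\widetilde p(A)b\perp\mathcal K_{k-1}$. Therefore $\mathcal L(H)=\eta^2\rho_{k-1}^2$.

Expanding $p^2$ shows that
$$\lambda^2H=p^2-(1-\nu\lambda)\big(1-(\nu-2\eta)\lambda\big)q^2. \tag{11}$$
If $t=1/\lambda\in J$, the subtracted term is nonpositive, so $H\ge p^2/\lambda^2$.

If $t\notin J$, then (7) and Lemma 1 give $\widetilde p=\lambda m\,(f(t)-\gamma)$, and so $q=mD$. By (9),
$$H=\eta\,m^2\big[\eta-2(t-\nu)D(D-1)\big]\ge0. \tag{12}$$
By continuity $H(0)\ge0$ as well, so $H\ge0$ on $\mathbb R$. Consequently
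$$\|\Pi(x_\star-x)\|^2=\sum_{1/\lambda_i\in J}\frac{p(\lambda_i)^2}{\lambda_i^2}\,\phi_i^2\le\mathcal L(H)=\eta^2\rho_{k-1}^2.\qquad∎$$

If (8) fails, we can move the node. Since $f$ is continuous and $f(t)\ge t-\sigma_+$ for $t>\sigma_+$, there is always a $\nu'\ge\nu$ with
$$f(\nu')=\gamma':=\max\{f(\nu),\ \sigma_+-\sigma_-\}. \tag{13}$$
By the last assertion of Lemma 2, Proposition 3 applies at $\nu'$ with every $\eta\ge\gamma'$.

**3.3. The SYMMLQ error.** The cubic $\chi(z)=-4z^3+8z^2+z-1$ is increasing on $[0,1]$ and has one zero there, $z_\star=0.3183\ldots$. Define
$$c_L=\tfrac12(1+z_\star)(1+2z_\star)=1.0788\ldots.$$

**Theorem 4.** *Let $A$ be symmetric, $2\le k\le\ell$, and $0<\mu<\vartheta_{k-1}$. Then*
$$\|\Pi_\mu^\pm(x_\star-x_k^L)\|\le2\epsilon_k^L.$$
*If $\vartheta_{k-1}\ge c_L\mu$, then*
$$\|\Pi_\mu^\pm(x_\star-x_k^L)\|\le\epsilon_k^L. \tag{14}$$

*Proof.* Scale $A$ and $\mu$ so that $\vartheta_{k-1}=1$. Take $S=T_{k-1}^{-1}\oplus0$, $[\sigma_-,\sigma_+]=[0,1]$, $\nu=1/\mu$, and $\gamma=f(\nu)$. With $\tau=\tau_{k-1}\ge1$, Lemma 1, (4), and (6) give
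$$x_k^L=x(S)-\tau r,\qquad\epsilon_k^L=(\tau+\gamma)\rho_{k-1}.$$

For the first claim, apply Proposition 3 at the node $\nu'$ of (13) with $\eta=\tau+\gamma'$. Since $\eta\ge1+\gamma'\ge\nu'$, the interval $J$ contains $[-\nu,\nu]$. Also $\eta\le2(\tau+\gamma)$, and the claim follows.

If $\gamma\ge1$, then $\gamma'=\gamma$ and we have also proved (14). This covers $\nu\ge2$.

For $c_L\le\nu<2$, we use the node $\nu$ itself and $\eta=\tau+\gamma\ge1+\gamma$. Again $J\supseteq[-\nu,\nu]$, and (8) holds provided that
$$\frac{\gamma(2\nu-1-\gamma)^2}{1+\gamma}\le2\nu(\nu-1). \tag{15}$$
Over $0\le\gamma\le2\nu-1$, logarithmic differentiation shows that the left side is largest at the unique $z>0$ with $2\nu=(1+z)(1+2z)$. Its value there is $4z^3(1+z)$, and
$$2\nu(\nu-1)-4z^3(1+z)=\tfrac12(1+z)\chi(z). \tag{16}$$
For $c_L\le\nu<2$ we have $z_\star\le z<1$, so (15) holds. ∎

Equality holds in (14) for $A=\widetilde T_k$ and $b=\beta_1e_1$. Hence no smaller bound can be computed from $\beta_1$, $\underline T_{k-1}$, and $\mu$.

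**3.4. The CG error.** The bound $\epsilon_k^C$ needs a larger margin.

**Theorem 5.** *Let $A$ be symmetric, $2\le k\le\ell$, and $\vartheta_k\ge\sqrt2\,\mu>0$. Then*
$$\|\Pi_\mu(x_\star-x_k^C)\|\le\epsilon_k^C.$$

*Proof.* Scale so that $\vartheta_k=1$. Take $S=T_k^{-1}$, $[\sigma_-,\sigma_+]=[0,1]$, $\nu=1/\mu$, and $\gamma=f(\nu)$. Proposition 3 at $\nu'$, with $\eta=\gamma'$, bounds the projected error by $\rho_{k-1}\max\{\gamma,1\}$. By (4) and (6),
$$(\epsilon_k^C/\rho_{k-1})^2=\gamma^2+2\gamma\tau_k\ge(1+\gamma)^2-1.$$
This is at least $\gamma^2$, and it is also at least $\nu^2-1\ge1$. ∎

The next result needs no margin. It takes the larger of the Golub–Meurant bound and the Ritz-value heuristic of Meurant and Tichý.

**Theorem 6.** *Let $A$ be symmetric, $1\le k<\ell$, and $0<\mu<\vartheta_k$. Put*
$$E_k=\max\{(\epsilon_k^A)^2,\ \rho_k^2/\vartheta_k\}.$$
*Then $\|\Pi_\mu(x_\star-x_k^C)\|\le E_k/\rho_k$. If $A$ is positive semidefinite, then also*
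$$\|\Pi_\mu(x_\star-x_k^C)\|_A^2\le E_k.$$
*Moreover, $E_k\le\rho_k^2/\mu$, and $E_k=(\epsilon_k^A)^2$ whenever $\vartheta_k\ge2\mu$.*

*Proof.* Scale so that $\vartheta_k=1$. Use section 2.1 with $k+1$ in place of $k$, and take $S=T_k^{-1}\oplus0$, $[\sigma_-,\sigma_+]=[0,1]$, $\nu=1/\mu$, and $\gamma=f(\nu)$.

By (2) and (6), $(\epsilon_k^A)^2=\gamma\,b^Tr=\gamma\rho_k^2$. Hence $E_k=\gamma'\rho_k^2$. The last two assertions follow from $\nu-1\le\gamma\le\nu$. The Euclidean bound is Proposition 3 at $\nu'$ with $\eta=\gamma'$.

Let $p,\widetilde p,q,H$ be the polynomials in that application of Proposition 3. Here $p=p_S$ has degree $k$, and $p=\widetilde p+\gamma'\lambda m$. Define
$$H_A=\frac{p^2-\widetilde pq}\lambda=\widetilde p\;\frac{p-q}\lambda+\gamma'pm.$$
Since $\widetilde p(A)b\perp\mathcal K_k$, equation (3) gives $\mathcal L(H_A)=\gamma'\rho_k^2$.

For $\lambda\ge1/\nu'$ we have $\widetilde pq=(1-\nu'\lambda)q^2\le0$, so $H_A\ge p^2/\lambda$. For $0\le\lambda\le1/\nu'$, equation (11) gives
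$$H_A=\lambda H+(2\gamma'-\nu')(1-\nu'\lambda)q^2\ge0,$$
because $2\gamma'\ge\gamma'+1\ge\nu'$. As $1/\nu'\le\mu$, summing over the spectrum of a positive semidefinite $A$ proves the energy bound. ∎

Letting $\mu\uparrow\vartheta_k$ removes the parameter. If $T_k$ is SPD and $k<\ell$, then
$$\|\Pi_{\vartheta_k}(x_\star-x_k^C)\|\le\frac{\rho_k}{\vartheta_k},\qquad\|\Pi_{\vartheta_k}(x_\star-x_k^C)\|_A^2\le\frac{\rho_k^2}{\vartheta_k}, \tag{17}$$
where the second inequality assumes $A$ positive semidefinite. So if the heuristic $\rho_k^2/\vartheta_k$ underestimates the squared energy error, the shortfall is at most the energy carried by eigenvalues below the smallest Ritz value.

The elementary bound of section 3.1 would give (17) with the CG residual norm in place of $\rho_k$. That norm equals $\rho_k(1-\rho_k^2/\rho_{k-1}^2)^{-1/2}$ (Cullum and Greenbaum, 1996), which is much larger when convergence is slow.

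## 4. Complete algorithm

The condition $\vartheta_k>c\mu$ holds exactly when all pivots of $T_k-c\mu I$ are positive. Algorithm 1 therefore adds one scalar recurrence to an existing implementation.

**Algorithm 1. Checking the margin.**

1. Choose any $\mu>0$. Set $c=1.08$ for $\epsilon^L$, $c=\sqrt2$ for $\epsilon^C$, or $c=2$ for $\epsilon^A$.
2. At step $k$, compute $\varpi_k=\alpha_k-c\mu-\beta_k^2/\varpi_{k-1}$, starting from $\varpi_1=\alpha_1-c\mu$.
3. If $\varpi_1,\dots,\varpi_k>0$, accept $\epsilon_{k+1}^L$, $\epsilon_k^C$, or (for positive semidefinite $A$) $\epsilon_k^A$ as a bound on the projected error.
4. Otherwise, if $T_k$ is SPD, halve $\mu$ and repeat the scalar recurrences. If it is not, see section 5.

Each repetition in step 4 costs $O(k)$ operations on the stored $\alpha_j,\beta_j$ and no products with $A$. For SPD $A$, halving occurs only while $c\mu\ge\lambda_{\min}(A)$.

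## 5. Bounds with $T_k$ indefinite

Theorems 4 and 5 allow $A$ to be indefinite, but only until a nonpositive Ritz value appears. After that, a form of (17) remains available whenever the CG iterate exists.

**Theorem 7.** *Let $A$ be symmetric and $k<\ell$. Suppose that $T_k$ is nonsingular and indefinite, and let $\vartheta^-<0<\vartheta^+$ be its eigenvalues adjacent to zero. Let $\Pi$ be the spectral projector for the eigenvalues of $A$ outside $(\vartheta^-,\vartheta^+)$, and put $\omega=1/\vartheta^+-1/\vartheta^-$. Then*
$$\|\Pi(x_\star-x_k^C)\|\le\omega\rho_k,\qquad\|\Pi(x_\star-x_{k+1}^L)\|\le(\omega+|\tau_k|)\rho_k.$$

*Proof.* Take $S=T_k^{-1}\oplus0$ and $\sigma_\pm=1/\vartheta^\pm$. For any $\nu>\sigma_+$, Proposition 3 and (13) bound the first norm by $\gamma'\rho_k\le(\nu-\sigma_-)\rho_k$. Let $\nu\downarrow\sigma_+$. The second bound follows because $\|x_k^C-x_{k+1}^L\|=|\tau_k|\rho_k$ by Lemma 1. ∎

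If $T_k$ is negative definite, the Euclidean bounds of section 3 apply to $-A$.

## 6. The choice of $\mu$

The test would be of little use if overlooked eigenvalues made it fail at once. For positive semidefinite $A$, it keeps passing until the MINRES residual is about as small as the part of $b$ at the low end of the spectrum.

**Proposition 8.** *Let $A$ be positive semidefinite, $\xi>0$, and $\delta=\|(I-\Pi_\xi)b\|$. If $k\le\ell$ and $\rho_{k-1}\ge\sqrt2\,\delta$, then*
$$\vartheta_k\ge\xi\,(1-\delta^2/\rho_{k-1}^2)\ge\xi/2.$$

*Proof.* We use induction on $k$. By interlacing and the induction hypothesis, the $k-1$ Ritz values other than $\vartheta_k$ are at least $\xi/2$. Let $q$ be the polynomial of degree $k-1$ with these zeros and $q(0)=1$. For $k=1$, take $q=1$.

Then $|q|\le1$ on $[0,\xi]$, and $y=q(A)b$ is a Ritz vector for $\vartheta_k$. We have $\|y\|\ge\rho_{k-1}$ and $\|(I-\Pi_\xi)y\|\le\delta$. The result follows from $\vartheta_k\|y\|^2=y^TAy\ge\xi\|\Pi_\xi y\|^2$. ∎

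As a consequence, $\epsilon_k^L$ bounds the whole SYMMLQ error on an inconsistent system until the MINRES residual is close to its minimum.

**Corollary 9.** *Let $A$ be positive semidefinite with smallest positive eigenvalue $\lambda_+$. Let $\delta=\|b-Ax_\star\|$ and $0<\mu\le0.46\lambda_+$. Then*
$$\|x_\star-x_k^L\|\le\epsilon_k^L\qquad\text{for all }2\le k\le\ell\text{ with }\rho_{k-2}\ge\sqrt2\,\delta.$$
*If $0<\sqrt2\,\delta\le\|b\|$, the last such $k$ has $\epsilon_k^L\le\sqrt2\,k\delta/\mu$.*

*Proof.* Proposition 8 with $\xi=\lambda_+$ gives $\vartheta_{k-1}\ge\lambda_+/2\ge c_L\mu$. Since $x_k^L\perp r$, we have $x_k^L\in A\mathcal K_{k-1}$. The error therefore lies in $\operatorname{range}(A)=\operatorname{range}(\Pi_\mu)$, and (14) applies.

If $\delta>0$, then $\rho_{\ell-1}=\delta$. Hence the last such $k$ has $\rho_{k-1}<\sqrt2\,\delta$. Now use (4) and $\operatorname{tr}\widetilde T_k^{-1}\le k/\mu$. ∎

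## 7. Sharpness of the constants

**Theorem 10.** *Fix $k\ge2$. In each case below there are $A$, $b$, and $\mu>0$ with the stated properties.*

1. *For any $c\in(1,c_L)$: $A$ is SPD, $\vartheta_{k-1}>c\mu$, and $\|\Pi_\mu(x_\star-x_k^L)\|>\epsilon_k^L$.*
2. *For any $C<2$: $A$ is SPD, $\vartheta_{k-1}>\mu$, and $\|\Pi_\mu(x_\star-x_k^L)\|>C\epsilon_k^L$.*
3. *For any $c\in(1,2)$: $A$ is SPD, $\vartheta_{k-1}>c\mu$, and $\|\Pi_\mu(x_\star-x_{k-1}^C)\|_A>\epsilon_{k-1}^A$.*
4. *For any $c\in(1,\sqrt2)$: $A$ is symmetric, $\vartheta_k>c\mu$, and $\|\Pi_\mu(x_\star-x_k^C)\|>\epsilon_k^C$.*

*Proof.* We first take $k=2$. In parts 1, 3, and 4, fix $\nu=1/\mu$ strictly between $c$ and the upper end of the stated interval.

In parts 1–3 we arrange $\beta_1=\alpha_1=1$ and put $h=1/(1+\beta_2^2)$. For $S=\operatorname{diag}(1,0)$, we then have
$$f=f_h,\qquad m=1-h\lambda,\qquad\rho_1^2=1-h,\qquad\epsilon_2^L=(1+f_h(\nu))\rho_1.$$
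The residual polynomial of $x_2^L$ is $p=1-h\lambda^2$.

*Part 1.* The number $z$ in (16) lies in $(0.28,z_\star)\subset(\nu-1,\nu)$. Choose $\beta_2$ so that $\gamma=f_h(\nu)=z$. Then (15) fails.

In the notation of Lemma 2, $d<0.31$ and $d+g=2z(1+z)>0.71$, so $g>d$. Equality holds in (10) at $y=d(d+g)/(g-d)>0$. Form $H$ as in Proposition 3 with $\eta=1+\gamma$. The identity in (12) gives $H(\lambda_0)<0$ at $\lambda_0=1/(\nu+y)\in(0,\mu)$.

The moments $(1,1,1+\beta_2^2)$ belong to the spectral measure of $(\widetilde T_2,e_1)$. It has positive weights at $\mu$ and at the zero $\xi_0>\mu$ of $q$. For small $\delta>0$, the moments
$$(M_0,M_1,M_2)=(1,1,1+\beta_2^2)-\delta(1,\lambda_0,\lambda_0^2)$$
likewise belong to positive weights $w_1,w_2$ at $\mu$ and at
$$\xi_\delta=\frac{M_2-\mu M_1}{M_1-\mu M_0}=\xi_0+O(\delta).$$
Thus $A=\operatorname{diag}(\lambda_0,\mu,\xi_\delta)$ and $b=(\sqrt\delta,\sqrt{w_1},\sqrt{w_2})^T$ have the prescribed $\beta_1,\alpha_1,\beta_2$. By (11), $H-p^2/\lambda^2$ vanishes at $\mu$ and has a double zero at $\xi_0$. Therefore
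$$\|\Pi_\mu(x_\star-x_2^L)\|^2=\mathcal L(H)-\delta H(\lambda_0)+O(\delta^2).$$
For small $\delta$, this exceeds $\mathcal L(H)=(\epsilon_2^L)^2$.

*Part 2.* Take $A=\operatorname{diag}(1-\delta^2,1+\delta)$ and $b=(1,\sqrt\delta)^T/\sqrt{1+\delta}$, so that $\alpha_1=1$ and $\beta_2^2=\delta^3$. As $\mu\uparrow1$, we have $f_h(\nu)\to0$ and $\epsilon_2^L\to\rho_1$. The projected error is then $\sqrt\delta\,|p(1+\delta)|/(1+\delta)^{3/2}$. As $\delta\to0$, it is asymptotic to $2\delta^{3/2}$, whereas $\rho_1\sim\delta^{3/2}$.

*Part 3.* Take $A=\operatorname{diag}(\delta,\xi)$ with $0<\delta<\min\{\mu,2-\nu\}$. Take $b$ of unit norm with $b_2^2=(1-\delta)/(\xi-\delta)$, so that $\alpha_1=1$. As $\xi\to\infty$, we have $h\to0$ and $(\epsilon_1^A)^2=(1-h)f_h(\nu)\to\nu-1$. The squared projected energy error is $b_2^2(\xi-1)^2/\xi$, which tends to $1-\delta>\nu-1$.

*Part 4.* Let $T_2$ and $\beta_1$ come from the Lanczos process on $\operatorname{diag}(1,\xi)$ and $(1,1)^T$, with $\xi>1$. Then $\vartheta_2=1$. As $\xi\to\infty$, the first CG iterate tends to zero, while the second CG iterate and the first MINRES residual both tend to $(1,0)^T$.

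For $S=T_2^{-1}$, it follows that $\gamma\to\nu-1$, $\tau_2\to1$, and $\rho_1\to1$. Hence $(\epsilon_2^C)^2\to\nu^2-1<1$. Fix $\xi$ so large that $\|x_2^C-x_1^C\|>\epsilon_2^C$. For $\omega,\beta>0$, put
$$A=\begin{bmatrix}T_2&\beta e_2\\ \beta e_2^T&-\beta^2/\omega\end{bmatrix},\qquad b=\beta_1e_1.$$
This system has the same $T_2$, and $A$ has one negative eigenvalue. As $\beta\to\infty$,
$$A^{-1}\to(T_2+\omega e_2e_2^T)^{-1}\oplus0,\qquad\Pi_\mu\to I_2\oplus0.$$
If we then let $\omega\to\infty$, the projected error tends to $x_1^C-x_2^C$. This proves part 4 for $k=2$.

*Later iterations.* For $k=2+j$, replace each example by
$$\widehat A=A\oplus N\operatorname{diag}(1,\dots,j),\qquad\widehat b=(b,1,\dots,1),$$
and let $N\to\infty$. Put $\varphi(\lambda)=\prod_{l=1}^j(1-\lambda/(lN))$. For $i=1,2$, the vectors
$$\varphi(\widehat A)\widehat A^{\,l}\widehat b\quad(0\le l<i),\qquad(\widehat A/N)^l\,\widehat b\quad(1\le l\le j)$$
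lie in $\widehat{\mathcal K}_{i+j}$ and converge to a basis of $\mathcal K_i\oplus\mathbb R^j$. In the same way, $\widehat A\widehat{\mathcal K}_{i+j}\to A\mathcal K_i\oplus\mathbb R^j$. Hence the MINRES residuals converge to the original ones, padded with zeros.

In this basis, the quadratic form of $\widehat A$ has a first diagonal block with an SPD limit. Its second diagonal block, divided by $N$, also has an SPD limit, and its off-diagonal blocks are $O(1/N)$. So $\widehat T_{i+j}$ is SPD for large $N$.

Finally, $V_iT_i^{-1}V_i^T$ equals $A^{-1}$ times the projector onto $A\mathcal K_i$ along $\mathcal K_i^\perp$. Its counterpart for $\widehat A$ at step $i+j$ therefore tends to $V_iT_i^{-1}V_i^T\oplus0$. By Lemma 1 and (4)–(6), the iterates, smallest Ritz values, and bounds all converge to those of the original example. The strict inequalities persist for large $N$. ∎

The hypothesis $\mu<\vartheta_{k-1}$ in Theorem 4 cannot be exchanged for a larger constant. In the example of part 2, prescribing the node $\mu=(1+\beta_2^2)^{1/2}$ makes the modified matrix traceless. Then $\epsilon_2^L=0$, while the projected error is nonzero.

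## 8. Concluding remarks

When the Ritz values keep a fixed margin above $\mu$, the Gauss–Radau bounds control the error in the eigenspaces for $[\mu,\infty)$, whether or not $\mu$ lies below the spectrum. Table 1 collects the results. None of them requires the system to be consistent.

**Table 1.** *Bounds on the projected error in exact arithmetic. The constants in the first four rows are best possible for the stated class of matrices.*

| Quantity | Bound | Class of $A$ | Condition |
|---|---|---|---|
| $\Vert\Pi_\mu^\pm(x_\star-x_k^L)\Vert$ | $\epsilon_k^L$ | symmetric | $\vartheta_{k-1}\ge c_L\mu$ |
| $\Vert\Pi_\mu^\pm(x_\star-x_k^L)\Vert$ | $2\epsilon_k^L$ | symmetric | $\vartheta_{k-1}>\mu$ |
| $\Vert\Pi_\mu(x_\star-x_k^C)\Vert$ | $\epsilon_k^C$ | symmetric | $\vartheta_k\ge\sqrt2\,\mu$ |
| $\Vert\Pi_\mu(x_\star-x_k^C)\Vert_A$ | $\epsilon_k^A$ | positive semidefinite | $\vartheta_k\ge2\mu$ |
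| $\Vert\Pi_{\vartheta_k}(x_\star-x_k^C)\Vert$ | $\rho_k/\vartheta_k$ | symmetric | $\vartheta_k>0$ |

Our example for the constant $\sqrt2$ is indefinite, and we have not determined the best margin for $\epsilon_k^C$ among semidefinite matrices. We have not treated rounding errors or the bounds that use a delay.
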